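\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{eg}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf Direct and Inverse Theorems for the Frank-Wolfe Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard error bounds for the generalized Frank-Wolfe algorithm, applied to $f+g$ over a convex set $C$, involve a curvature constant of $f$ and do not involve $g$. We ask what the worst error over all $g$ actually is when $f$ and $C$ are prescribed. For the stepsizes $2/(k+2)$ the answer is given by a modulus $\beta$ that can be much smaller than the curvature constants suggest. It is the largest mean linearization error of an unbiased step toward one of two points of $C$. In any Banach space, for every $f$ and every $C$ of dimension at least two, the worst error after $k$ steps is at least an absolute multiple of $k\beta(1/k)$. In finite dimensions we prove a matching upper bound, up to a factor $\log k$. The same method gives the sharp rate $n\log k/k$ for entropy-type objectives on an arbitrary $n$-dimensional convex body, although their gradients may be unbounded. No such upper bound holds for line minimization or any other descent rule.
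\end{abstract}

\section{Introduction}

The Frank-Wolfe algorithm (FWA) \cite{FW}, in its generalized form (gFWA) \cite{BLM,Xu}, is a method for the problem
\begin{equation}\label{problem}
\min_{x\in C}\varphi(x):=f(x)+g(x).
\end{equation}
Here $C$ is a closed bounded convex subset of a real Banach space $X$, $f:X\to\mathbb R$ is convex and Fr\'echet differentiable, and $g:X\to(-\infty,\infty]$ is convex and lower semicontinuous. From $x_0\in C\cap\operatorname{dom}g$ it computes
\begin{equation}\label{alg}
\bar x_k\in\arg\min_{x\in C}\{\langle f'(x_k),x\rangle+g(x)\},\qquad
x_{k+1}=x_k+\gamma_k(\bar x_k-x_k).
\end{equation}
Unless we say otherwise, the stepsizes follow the open loop rule $\gamma_k=2/(k+2)$.

Write $D(y,x)=f(y)-f(x)-\langle f'(x),y-x\rangle$. Xu \cite{Xu} introduced the curvature constant of order $\sigma\in(1,2]$,
$$C_f^{(\sigma)}=\sup\Big\{\frac{\sigma}{\gamma^\sigma}D(x+\gamma(s-x),x):\ x,s\in C,\ 0<\gamma\le1\Big\},$$
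and obtained the rate $O(k^{1-\sigma})$ when it is finite. See \cite{Jaggi} for $\sigma=2$, \cite{Nesterov} for H\"older gradients, and \cite{Pena,Zhao} for later sufficient conditions that involve $f$ and $g$ jointly.

The bound given by $C_f^{(\sigma)}$ is uniform in $g$. It is therefore a bound on
$$E_k=E_k(f,C):=\sup\Big\{\varphi(x_k)-\inf_C\varphi\Big\},$$
where the supremum is over all $g$, all $x_0$ and all runs of $k$ steps of \eqref{alg}. This suggests the inverse question. \emph{Which property of $f$ does $E_k$ measure, and is it the order of the curvature constant?} The lower bounds known to us, such as \cite{CC,Jaggi,GN,Halbey,Pokutta}, select a hard objective, so they do not decide this for a prescribed $f$.

The curvature constant turns out to give the wrong exponent, even for the example that motivates it in \cite{Xu}. For $f(x)=|x|^\alpha$ on $[0,1]$, with $1<\alpha<2$, it is infinite for every $\sigma>\alpha$, and yet $E_k\le10\alpha/(k+1)$ (Remark \ref{rem:xu}). The curvature constant charges every step the largest possible linearization error. However, the algorithm can only rarely move toward a point that has small weight in the current iterate. The modulus $\beta$ of Definition \ref{def:beta} takes this weight into account.

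Our main results are the following.
\begin{itemize}
\item \emph{A two-sided estimate for each fixed $f$.} If $C$ has dimension $n\ge2$ and $L=\sup_{x,y\in C}D(y,x)$, then for $k\ge32$,
\begin{equation}\label{main}
c_1\,k\beta(1/k)\ \le\ E_k\ \le\ c_2\,n\log k\,\Big(k\beta(1/k)+\frac Lk\Big),
\end{equation}
with absolute constants $c_1,c_2>0$. The lower bound also holds for $n=\infty$. For fixed $f$ and finite $n$, the term $L/k$ is $O(k\beta(1/k))$.
\item \emph{A sharp rate for unbounded gradients.} For objectives whose curvature grows at the boundary like that of the entropy, the algorithm started at an interior point has error $O(n\log k/k)$. Both $n$ and $\log k$ are needed. This covers marginal inference, where the rate $O(k^{-1/2})$ was proved in \cite{KLS} for a modified FWA, and the key rate problem of quantum cryptography \cite{WLC}.
\item \emph{A separation of the stepsize rules.} There are functions on a triangle for which $E_k=O(\log k/k)$, while the worst error of every descent rule decays arbitrarily slowly.
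\end{itemize}

Section \ref{sec:pre} introduces $\beta$. Sections \ref{sec:inverse} and \ref{sec:direct} prove the lower and the upper bound in \eqref{main}, and each also examines line minimization. Section \ref{sec:entropy} treats unbounded gradients, and Section \ref{sec:conclusion} summarizes what is proved and what remains open.

\section{Preliminaries}\label{sec:pre}

Put $\theta_k=\varphi(x_k)-\inf_C\varphi$, $w_j=j+1$ and $W_j=j(j+1)/2$. For the open loop rule we have $\gamma_j=w_j/W_{j+1}$ and $W_{j+1}x_{j+1}=W_jx_j+w_j\bar x_j$. The following estimate is standard.

\begin{lemma}\label{le:basic}
For any stepsize $\gamma_j\in[0,1]$ we have $\theta_{j+1}\le(1-\gamma_j)\theta_j+D(x_{j+1},x_j)$. For the open loop rule this reads
\begin{equation}\label{basic}
W_{j+1}\theta_{j+1}\le W_j\theta_j+\Delta_j,\qquad \Delta_j:=W_{j+1}D(x_{j+1},x_j).
\end{equation}
\end{lemma}

\begin{proof}
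By convexity of $g$,
$$\varphi(x_{j+1})\le(1-\gamma_j)\varphi(x_j)+\gamma_j\big[f(x_j)+\langle f'(x_j),\bar x_j-x_j\rangle+g(\bar x_j)\big]+D(x_{j+1},x_j).$$
The bracket is at most $\inf_C\varphi$, by convexity of $f$ and the choice of $\bar x_j$.
\end{proof}

A \emph{chord function} is a function $F(t)=f((1-t)a+tb)$, $0\le t\le1$, with $a,b\in C$.

\begin{definition}\label{def:beta}
The \emph{balanced modulus} of $f$ over $C$ is
$$\beta(\gamma)=\sup\big\{tF(t+\gamma(1-t))+(1-t)F(t-\gamma t)-F(t)\big\},\qquad 0\le\gamma\le1,$$
where the supremum is over all chord functions $F$ and all $t\in[0,1]$.
\end{definition}

With $x=(1-t)a+tb$, the expression in braces equals
\begin{equation}\label{mean}
t\,D(x+\gamma(b-x),x)+(1-t)\,D(x+\gamma(a-x),x).
\end{equation}
Hence $\beta$ is nondecreasing and $\beta(\gamma)\le\gamma^\sigma C_f^{(\sigma)}/\sigma$.

A useful way to bound $\beta$ is the following. Suppose that for every chord function $F$,
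\begin{equation}\label{ent}
M\big[t\log t+(1-t)\log(1-t)\big]-F(t)\quad\text{is convex on }[0,1].
\end{equation}
For smooth $F$ this means $t(1-t)F''(t)\le M$. Let $\KL(u,t)=u\log\frac ut+(1-u)\log\frac{1-u}{1-t}$. For $0<t<1$, condition \eqref{ent} and the inequality $\log z\le z-1$ give
\begin{equation}\label{KL}
F(u)-F(t)-F'(t)(u-t)\le M\,\KL(u,t)\le M\frac{(u-t)^2}{t(1-t)}.
\end{equation}
Substituting in \eqref{mean}, we find that \eqref{ent} implies $\beta(\gamma)\le M\gamma^2$.

\begin{eg}\label{eg:simplex}
Let $C\subset\{x\in\mathbb R^d:x\ge0,\ \sum_ix^{(i)}\le1\}$. Apply the identity
\begin{equation}\label{identity}
t(1-t)(b-a)^2+ab=\big((1-t)a+tb\big)\big(ta+(1-t)b\big)
\end{equation}
in each coordinate. It shows that $\sum_ix^{(i)}\log x^{(i)}$ satisfies \eqref{ent} with $M=1$. Therefore $\sum_i\psi(x^{(i)})$ satisfies \eqref{ent} whenever $M\xi\log\xi-\psi(\xi)$ is convex on $[0,1]$. In particular, $f(x)=\sum_i|x^{(i)}|^\alpha$ with $1<\alpha<2$ has $\beta(\gamma)\le\alpha(\alpha-1)\gamma^2$, although $D(\gamma e_1,0)=\gamma^\alpha$.
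\end{eg}

We shall compare $\beta$ with a simpler quantity. For $0<\delta\le1/64$, let
$$\mu(\delta)=\sup\big\{\tau\,[F'(\tau+\delta)-F'(\tau)]:\ F\text{ a chord function},\ 8\delta\le\tau\le1/8\big\}.$$

\begin{lemma}\label{le:mu}
Let $0<\delta\le1/64$ and $0<\gamma\le1/2$. Then
\begin{enumerate}
\item[(i)] $\mu(\delta)\le\frac{4}{3\delta}\beta(2\delta)$;
\item[(ii)] $\beta(\gamma)\le480\,\gamma\,(1+\gamma/\delta)\,\mu(\delta)$;
\item[(iii)] $\beta(\gamma)\le3840\,(k\gamma)^2\beta(1/k)$ if $k\ge32$ and $\gamma\ge1/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $t=\tau\le1/8$ and the step $2\delta$ in \eqref{mean}. The first term is
$$\tau\int_\tau^{\tau+2\delta(1-\tau)}[F'(r)-F'(\tau)]\,dr\ge\tfrac34\delta\,\tau\,[F'(\tau+\delta)-F'(\tau)].$$

(ii) If $[u,u+l]\subset[0,1]$, then $s\mapsto F(u+ls)$ is again a chord function. So for $8\delta\le\tau\le1/8$ and $r=u+l\tau$,
$$l\tau\,[F'(r+l\delta)-F'(r)]\le\mu(\delta).$$
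Given $r\in(0,3/4]$, we choose
$$(u,l,\tau)=\begin{cases}(0,\ r/(8\delta),\ 8\delta),& r<8\delta,\\ (0,\ 1,\ r),&8\delta\le r\le1/8,\\ (r-1/32,\ 1/4,\ 1/8),&r>1/8.\end{cases}$$
In all three cases, with $d(r)=\min\{r/8,\delta/4\}$,
\begin{equation}\label{increment}
F'(r+d(r))-F'(r)\le24\mu(\delta)/r.
\end{equation}

Let $J(\gamma)$ denote \eqref{mean}. Exchanging $a$ and $b$ if necessary, we may assume $0<t\le1/2$. Put $r_0=(1-\gamma)t$, so that $r_0\ge t/2$ and $r_0+\gamma\le3/4$. Since $J$ is convex and $J(0)=0$,
$$J(\gamma)\le\gamma J'(\gamma)\le\gamma t\,[F'(r_0+\gamma)-F'(r_0)].$$
Define $r_{i+1}=r_i+d(r_i)$, and consider the points $r_i<r_0+\gamma$. Those below $2\delta$ form a geometric progression of ratio $9/8$. The others are $\delta/4$ apart, so there are at most $1+4\gamma/\delta$ of them. Thus
$$\sum_i\frac1{r_i}\le\frac{10+4\gamma/\delta}{r_0}\le\frac{20(1+\gamma/\delta)}{t},$$
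and summing \eqref{increment} proves (ii).

(iii) Combine (i) and (ii) with $\delta=1/(2k)$, using $1+2k\gamma\le3k\gamma$.
\end{proof}

\begin{remark}
The weight $t(1-t)$ in \eqref{ent} is the one that governs approximation by Bernstein polynomials. The inverse theorems of Berens and Lorentz \cite{BL} and the weighted moduli of Ditzian and Totik \cite{DT} are the model for \eqref{main}. We use no result from that theory.
\end{remark}

\section{Inverse Theorems}\label{sec:inverse}

In this section $C$ is not contained in a line, and it may be infinite-dimensional. Recall that a differentiable convex function is continuously differentiable on each finite-dimensional affine subspace.

\subsection{Stepsizes by Open Loop Rule}

\begin{theorem}\label{th:lower}
There is an absolute constant $c_1>0$ such that
$$E_k\ge c_1\,k\beta(1/k),\qquad k\ge32.$$
This remains true if $g$ is required to be Lipschitz continuous on $X$ and the $k$ subproblems are required to have unique solutions.
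\end{theorem}

\begin{proof}
Put $\delta=1/(2k)$. Lemma \ref{le:mu}(ii) gives $k\beta(1/k)\le1440\mu(\delta)$. It is therefore enough to fix a chord function $F$, with endpoints $a,b$, and a number $\tau\in[4/k,1/8]$ with $h:=F'(\tau+\delta)-F'(\tau)>0$, and to prove
\begin{equation}\label{goal}
E_k\ge\tau h/320.
\end{equation}
We first build a scalar iteration that overshoots $\tau$ for a fixed fraction of the time. We then choose $g$ so that every overshoot has a cost.

\emph{Step 1: a scalar iteration.} Let $t_0=0$ and $t_{j+1}=t_j+\gamma_j(v_j-t_j)$ for $j<k$, where $v_j\in\{0,\tau/2,1\}$. Over all choices of the $v_j$, the slopes $F'(t_j)$ take finitely many values. Choose $p,q$ different from all of them, with
$$F'(\tau)<p<q<F'(\tau+\delta),\qquad q-p\ge h/2.$$
Now set
$$v_j=\begin{cases}1&\text{if }F'(t_j)<p\quad\text{(an up step)},\\
\tau/2&\text{if }p<F'(t_j)<q\quad\text{(a middle step)},\\
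0&\text{if }F'(t_j)>q\quad\text{(a down step)}.\end{cases}$$
Step $j$ is up if $t_j\le\tau$, and down if $t_j\ge\tau+\delta$. We need three facts.

(a) \emph{An up step $j$ ends at $t_{j+1}\ge\tau+2\delta$.} For $j=0$ we have $t_1=1$. For $j\ge1$, induction shows that step $j-1$ was not up, so $t_{j-1}>\tau$. Since $\gamma_{j-1}\le2\gamma_j$ and $\gamma_j\ge2/(k+1)$,
$$t_{j+1}\ge(1-\gamma_j)(1-\gamma_{j-1})\tau+\gamma_j\ge\tau+(1-3\tau)\gamma_j\ge\tau+1/k.$$

(b) \emph{An up step $j\ge k/2$ is followed by more than $1/(16\tau)$ consecutive down steps, unless the run ends first.} The later stepsizes are at most $4/k$, and $\tau+2\delta\le2\tau$. So for integers $0\le i\le1/(16\tau)$,
$$t_{j+1+i}\ge(\tau+2\delta)(1-4i/k)\ge\tau+\delta.$$

(c) \emph{A maximal string of steps that are not down has length at most $1/\tau$.} A middle step starts in $(\tau,\tau+\delta)$ and decreases $t_j$ by at least $\tau/(k+1)$. In particular, it cannot be followed by a down step. By (a), the string therefore consists of at most $1+\delta(k+1)/\tau$ middle steps followed by one up step, unless the run ends first. Finally, $2+\delta(k+1)/\tau\le1/\tau$.

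Let $N$ be the number of down steps with $k/2\le j<k$. In this range, each maximal string of other steps, except the last, is followed by more than $1/(16\tau)$ down steps. Hence
$$(k-1)/2\le N+16N+1/\tau\le17N+k/4,$$
and so $N\ge k/80$. The total weight of the down steps thus satisfies
\begin{equation}\label{weight}
A:=\frac1{W_k}\sum_{j<k,\ v_j=0}w_j\ge\frac1{80}.
\end{equation}

\emph{Step 2: realization by gFWA.} Let $m=(1-\tau/2)a+(\tau/2)b$, and pick $z\in C$ off the line through $a$ and $b$. For small $\eta>0$ put $m_\eta=m+\eta(z-m)$ and $T=\operatorname{conv}\{a,m_\eta,b\}$. Let $\ell$ be a continuous affine function on $X$ with
$$\ell(b)=-p,\qquad \ell(m_\eta)=-p\tau/2,\qquad \ell(a)=\varepsilon:=(q-p)\tau/2.$$
Let $\bar x_j$ be $b$, $m_\eta$ or $a$ according as step $j$ is up, middle or down. Define $x_j$ from $x_0=a$ by the update in \eqref{alg}.

As $\eta\to0$ we have $x_j\to(1-t_j)a+t_jb$. The values of $\langle f'(x_j),s-a\rangle+\ell(s)$ at $s=b,m_\eta,a$ then tend to
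$$F'(t_j)-p,\qquad (F'(t_j)-p)\tau/2,\qquad (q-p)\tau/2.$$
The value that corresponds to $\bar x_j$ is strictly the smallest. So for small $\eta$ and all $j<k$, the point $\bar x_j$ is the unique minimizer of $f'(x_j)+\ell$ over $T$. Take
\begin{equation}\label{penalty}
g=\ell+\Lambda\operatorname{dist}(\cdot,T),\qquad \Lambda>\sup_{x\in T}\|f'(x)+\ell'\|.
\end{equation}
Then $\bar x_j$ is the unique solution of the subproblem over $C$, and $\{x_j\}$ is a run of gFWA.

Choose $t^*\in(\tau,\tau+\delta)$ with $F'(t^*)=p$. Write $t^*=(1-\lambda)\tau/2+\lambda$ and put $y=(1-\lambda)m_\eta+\lambda b\in T$. Then $g(y)=-pt^*$ and $g(x_k)=\varepsilon A-pt_k$. Consequently,
$$\lim_{\eta\to0}[\varphi(x_k)-\varphi(y)]=F(t_k)-F(t^*)-p(t_k-t^*)+\varepsilon A\ge\varepsilon A.$$
Since $\varepsilon\ge\tau h/4$, \eqref{weight} gives \eqref{goal}.
\end{proof}

The run just constructed is also a run of the classical FWA for $f+\ell$ over the triangle $T$. Both $T$ and $\ell$ depend on $k$, as the definition of $E_k$ allows.

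\begin{cor}\label{cor:sat}
We have $E_k=o(1/k)$ if and only if $f$ is affine on $C$.
\end{cor}

\begin{proof}
If $f$ is affine on $C$, then $E_k=0$ for $k\ge1$ by \eqref{basic}. If $\beta(1/2)=0$, then every chord function is affine on $[t/2,(1+t)/2]$ for all $t\in(0,1)$, and so $f$ is affine on $C$. Thus, if $f$ is not affine on $C$, Lemma \ref{le:mu}(iii) gives
\begin{equation}\label{sat}
k\beta(1/k)\ge\frac{\beta(1/2)}{960\,k}>0,\qquad k\ge32.
\end{equation}
Now apply Theorem \ref{th:lower}.
\end{proof}

\subsection{Stepsizes by Line Minimization}

Let $E_k^{\rm ls}$ be defined like $E_k$, with $x_{j+1}$ minimizing $\varphi$ on $[x_j,\bar x_j]$. The classical zigzag of FWA \cite{CC} can be produced along any chord of any $f$.

\begin{prop}\label{prop:ls}
For every chord function $F$ and every $k\ge1$,
$$E_k^{\rm ls}\ge\tfrac1{16}\big[F'(\tfrac12+\delta)-F'(\tfrac12-\delta)\big],\qquad\text{where }\delta=\frac1{16k}.$$
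\end{prop}

\begin{proof}
Let $h>0$ be the bracket, $p$ the mean of its two slopes, and $\varepsilon=h/8$. Define $m_\eta$ and $T$ as above, now with $m=(a+b)/2$. Define $g$ by \eqref{penalty}, with $\ell(a)=0$, $\ell(b)=-p$ and $\ell(m_\eta)=\varepsilon-p/2$. Write the points of $T$ as $(1-t)a+tb+y\eta(z-m)$. In these coordinates
$$\varphi=F(t)-pt+\varepsilon y+e_\eta(t,y),$$
where $e_\eta$ and its gradient tend to zero uniformly as $\eta\to0$. For small $\eta$ we have $\partial\varphi/\partial y>0$, so each subproblem is solved by $a$ or $b$. We use these solutions and start from $m_\eta$, that is, from $(t_0,y_0)=(1/2,1)$.

Suppose that $|t_j-1/2|\le\delta$ and $\bar x_j=b$. At the point of $[x_j,b]$ with $t=1/2+\delta$, the derivative of $\varphi$ along $b-x_j$ is
$$\tfrac h2(1-t_j)-\varepsilon y_j+o(1)\ge\tfrac{7h}{32}-\tfrac h8+o(1)>0.$$
So the line search does not pass this point. The case $\bar x_j=a$ is symmetric. By induction, $|t_j-1/2|\le\delta$ and $\gamma_j\le2\delta/(1/2-\delta)\le5\delta$ for all $j$. Hence $y_k\ge1-5\delta k>1/2$. Comparing $x_k$ with the point $(t_k,0)$ gives $\theta_k\ge\varepsilon/2-o(1)$.
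\end{proof}

It follows that the smoothness hypotheses of \cite{Xu} are necessary if the conclusions are to hold uniformly in $g$ on \emph{every} ball.

\begin{cor}\label{cor:holder}
Let $\dim X\ge2$ and $0<\nu\le1$, and let $e_k$ denote either $E_k$ or $E_k^{\rm ls}$.
\begin{enumerate}
\item[(i)] $e_k\to0$ on every closed ball if and only if $f'$ is uniformly continuous on bounded sets.
\item[(ii)] $e_k=O(k^{-\nu})$ on every closed ball if and only if $f'$ is $\nu$-H\"older continuous on bounded sets.
\end{enumerate}
\end{cor}

\begin{proof}
Let $\omega$ be the modulus of continuity of $f'$ on a ball of diameter $d$. Then $D(x+\gamma(s-x),x)\le\gamma d\,\omega(\gamma d)$ there. Line minimization does at least as well in each step as the open loop rule. So for both rules Lemma \ref{le:basic} gives
$$e_k\le\frac d{W_k}\sum_{j<k}w_j\,\omega\Big(\frac{2d}{j+2}\Big),$$
which proves sufficiency.

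Conversely, let $e_k$ refer to the ball of radius $R+1$ about $0$. Apply Theorem \ref{th:lower} or Proposition \ref{prop:ls} at the midpoints of the chords $[x-v,x+v]$, where $\|x\|\le R$ and $\|v\|\le1$. For $k\ge32$ and an absolute constant $c$, this gives $D(y,x)\le ce_k/k$ whenever $\|y-x\|\le1/(8k)$. If $\|y-x\|$ and $\|u\|$ are at most $1/(16k)$, then
$$\langle f'(y)-f'(x),u\rangle\le D(y+u,x)-D(y,x)\le ce_k/k.$$
So $\|f'(y)-f'(x)\|\le16ce_k$ whenever $\|x\|\le R$ and $\|y-x\|\le1/(16k)$. This proves necessity in (i) and (ii).
\end{proof}

\section{Direct Theorems}\label{sec:direct}

\subsection{A Volume Inequality}

The next lemma limits the number of steps that can be directed at points of small weight. Let $\K\subset\mathbb R^d$ be a closed convex cone that has interior points and contains no line. For $Z\in\operatorname{int}\K$ and $H\in\K\setminus\{0\}$, put
$$r(H,Z)=\min\{r>0:\ rZ-H\in\K\},\qquad V(Z)=\operatorname{vol}\big(\K\cap(Z-\K)\big).$$

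\begin{lemma}\label{le:volume}
We have $V(Z+H)\ge(1+r(H,Z))V(Z)$. Consequently, if $Z_0\in\operatorname{int}\K$, $Z_{j+1}=Z_j+H_j$ with $H_j\in\K\setminus\{0\}$, and $\Lambda Z_0-Z_k\in\K$, then
$$\sum_{j<k}\log\big(1+r(H_j,Z_j)\big)\le d\log\Lambda.$$
\end{lemma}

\begin{proof}
Let $r=r(H,Z)$. The set $B=\K\cap(Z-\K)$ is a convex body, and $B+[0,H]\subset\K\cap(Z+H-\K)$. If $Y$ and $Y+sH$ lie in $B$, with $s>0$, then
$$Z-sH=(Z-Y-sH)+Y\in\K,$$
so $s\le1/r$. Every chord of $B$ parallel to $H$ thus has length at most $\|H\|_2/r$. Adding the segment $[0,H]$ lengthens each of these chords by $\|H\|_2$. Fubini's theorem gives the first assertion. The second follows because $V(Z_k)\le V(\Lambda Z_0)=\Lambda^dV(Z_0)$.
\end{proof}

\begin{remark}
For positive semidefinite matrices, with the determinant in place of $V$, this is the log-determinant potential argument of online learning; see \cite{HAK}.
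\end{remark}

\subsection{Stepsizes by Open Loop Rule}

\begin{theorem}\label{th:upper}
Let $C$ have finite dimension $n\ge1$, and let $L=\max_{x,y\in C}D(y,x)$. There is an absolute constant $c_2$ such that
$$E_k\le c_2\,n\log k\,\Big(k\beta(1/k)+\frac Lk\Big),\qquad k\ge32.$$
\end{theorem}

\begin{proof}
Fix a run of $k$ steps. Let $\K\subset X\times\mathbb R$ be the cone generated by the vectors $H_j=w_j(\bar x_j,1)$, $j<k$. We regard it as a cone in its linear span, whose dimension is at most $n+1$. For $Y=\lambda(y,1)\in\K$ we write $|Y|=\lambda$.

Let $Z_j=\sum_{i<j}H_i=W_j(x_j,1)$. These points may lie on the boundary of $\K$, so we shift them by the final iterate:
$$Y_0=(x_k,1),\qquad Y_j=Y_0+Z_j,\qquad r_j=r(H_j,Y_j).$$
The vector $Y_0$ is a strictly positive combination of all the generators, so it is interior to $\K$. Since $Y_k=(1+W_k)Y_0$ and $1+W_k\le k^2$, Lemma \ref{le:volume} gives
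\begin{equation}\label{budget}
\sum_{j<k}\log(1+r_j)\le2(n+1)\log k.
\end{equation}

Fix $j$, and define $\Psi(\lambda(y,1))=\lambda D(y,x_j)$ on $\K$. This function is convex and positively homogeneous, hence subadditive. It satisfies $0\le\Psi(Y)\le L|Y|$ and $\Psi(Z_j)=0$. Therefore
\begin{equation}\label{crude}
\Delta_j=\Psi(Z_j+H_j)\le Lw_j,\qquad \Psi(Y_j)\le L.
\end{equation}
The affine function $u\mapsto D(u,x_j)-D(u,x_{j+1})$ lies below $D(\cdot,x_j)$, agrees with it at $x_{j+1}$, and is at least $-L$ at $x_k$. Since $Y_{j+1}=W_{j+1}(x_{j+1},1)+(x_k,1)$, it follows that
\begin{equation}\label{shift}
\Psi(Y_{j+1})\ge\Delta_j-L.
\end{equation}

Suppose now that $r_j\le1/2$, and put $Y^\pm=Y_j\pm H_j$. We have $Y_j-H_j/r_j\in\K$ and $1/r_j-1\ge1/(2r_j)$, so
$$Y^--H_j/(2r_j)\in\K.$$
Write $Y^\pm=|Y^\pm|(y^\pm,1)$. The last inclusion says that
$$y^-=(1-t)a+t\bar x_j\quad\text{for some }a\in C,\qquad t=\frac{w_j}{2r_j|Y^-|}\in(0,1].$$
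Moreover $y^+=y^-+\gamma(\bar x_j-y^-)$ with $\gamma=2w_j/|Y^+|\le2\gamma_j$. Assume $j\ge6$, so that $2\gamma_j\le1/2$. Then \eqref{mean} gives $D(y^+,y^-)\le\beta(2\gamma_j)/t$.

Consider the second difference $S=\Psi(Y^+)+\Psi(Y^-)-2\Psi(Y_j)$. By \eqref{crude} and \eqref{shift}, $S\ge\Delta_j-3L$. Replacing $x_j$ by $y^-$ in the definition of $\Psi$ changes $\Psi$ by a linear function, and so leaves $S$ unchanged. Hence $S\le|Y^+|D(y^+,y^-)$. Also
$$|Y^+||Y^-|\le|Y_j|^2\le W_{j+1}^2=w_j^2/\gamma_j^2.$$
Altogether,
\begin{equation}\label{fine}
\Delta_j\le3L+2r_jw_j\frac{\beta(2\gamma_j)}{\gamma_j^2}\qquad\text{if }j\ge6\text{ and }r_j\le1/2.
\end{equation}

By Lemma \ref{le:mu}(iii), $\beta(2\gamma_j)/\gamma_j^2\le15360\,k^2\beta(1/k)$ for $6\le j<k$. Put $B=L+15360\,k^2\beta(1/k)$. We use \eqref{fine} where it applies and \eqref{crude} elsewhere. For all $j<k$ this gives
$$\Delta_j\le6L+kB\min\{2r_j,1\}\le6L+3kB\log(1+r_j).$$
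Summing \eqref{basic} and using \eqref{budget}, we conclude that
$$\theta_k\le\frac{12\,\big(L+(n+1)B\log k\big)}{k+1}.\qedhere$$
\end{proof}

Theorems \ref{th:lower} and \ref{th:upper}, together with \eqref{sat}, answer the question of the introduction.

\begin{cor}\label{cor:main}
Let $2\le\dim C<\infty$. For every differentiable convex $f$ there is a constant $c(f,C)$ such that
$$c_1\,k\beta(1/k)\le E_k\le c(f,C)\,k\beta(1/k)\log k,\qquad k\ge32.$$
In particular, $E_k\le k^{1-\sigma+o(1)}$ if and only if $\beta(\gamma)\le\gamma^{\sigma+o(1)}$ as $\gamma\to0$.
\end{cor}

\begin{remark}
The factor $n$ in Theorem \ref{th:upper} cannot be replaced by a smaller power of $n$. Let $C$ be the probability simplex in $\mathbb R^{2k}$, let $g=0$, and let $f(x)=k\sum_i(\frac1{2k}-x^{(i)})_+^2$. Example \ref{eg:simplex} gives $\beta(\gamma)\le\gamma^2$. The partial derivatives of $f$ lie in $[-1,0]$ on $C$, so $L\le2$. Thus $k\beta(1/k)+L/k\le3/k$. If the subproblems are solved at vertices, then $x_k$ has at least $k$ zero coordinates. So $f(x_k)\ge1/4$, while $\min_Cf=0$.
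\end{remark}

\begin{remark}\label{rem:xu}
For $f(x)=|x|^\alpha$ on $[0,1]$, with $1<\alpha<2$, the logarithm can be avoided. Since $x_{j+1}\ge(1-\gamma_j)x_j$, we have $f'(x_j)-f'(x_{j+1})\le\alpha\gamma_j$. Hence
$$\Delta_j\le w_j|f'(x_{j+1})-f'(x_j)|\le w_j\big(f'(x_{j+1})-f'(x_j)\big)+4\alpha.$$
Summation by parts and $0\le f'\le\alpha$ give $W_k\theta_k\le5\alpha k$. That is, $E_k\le10\alpha/(k+1)$.
\end{remark}

\subsection{Failure for Line Minimization}

A curvature constant gives the same rate for line minimization as for the open loop rule. The balanced modulus does not.

\begin{theorem}\label{th:descent}
Let $C=\{(\xi,\zeta)\in\mathbb R^2:|\zeta|\le\xi\le1\}$, and let $\{a_k\}\subset(0,1/40]$ tend to zero. There is a continuously differentiable convex $f:\mathbb R^2\to\mathbb R$ with the following properties.
\begin{enumerate}
\item[(i)] $\beta(\gamma)\le4\gamma^2$, and hence $E_k=O(\log k/k)$.
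\item[(ii)] For every $k$ there is a linear $g$ such that $\theta_k\ge a_k$ for every sequence that starts at $x_0=0$, moves toward a vertex of $C$ in each step, and never increases $\varphi$. In particular, $E_k^{\rm ls}\ge a_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $k_1<k_2<\cdots$ such that $a_k\le2^{-i-1}/20$ for $k>k_i$, and put $\rho_i=4^{-k_i}/2$. Let $N_i(y)=\|y\|_2$ if $\|y\|_2\ge\rho_i$, and $N_i(y)=(\|y\|_2^2+\rho_i^2)/(2\rho_i)$ otherwise. Define
$$f_i(\xi,\zeta)=N_i(\xi+\rho_i,\zeta)-(\xi+\rho_i),\qquad f=\sum_{i\ge1}2^{-i}f_i.$$
Each $f_i$ is convex and $C^1$, with $f_i(0)=0$ and $\|\nabla f_i\|_2\le2$. So $f$ is convex and $C^1$. On $C$ we have $f_i=\sqrt{(\xi+\rho_i)^2+\zeta^2}-(\xi+\rho_i)\ge0$.

(i) Along a chord $[a,b]$ of $C$, the second derivative of $f_i$ is at most $\|b-a\|_2^2/(\xi+\rho_i)$. Here $\|b-a\|_2^2\le2(\xi_a+\xi_b)^2\le4(\xi_a+\xi_b)$ and $\xi\ge t(1-t)(\xi_a+\xi_b)$. So each $f_i$, and therefore $f$, satisfies \eqref{ent} with $M=4$.

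(ii) Let $i$ be the least index with $k\le k_i$. Put $\varepsilon=2^{-i}/10$ and $g=-\varepsilon\xi$. Then $a_k\le\varepsilon/2$, and $\min_C\varphi=\varphi(1,0)=-\varepsilon$.

Write $x_j=(\xi_j,\zeta_j)$ and $P_j=\xi_j+\rho_i$. We claim that $P_{j+1}\le4P_j$. This is clear for a step toward $0$. A step of size $\gamma$ toward $(1,\pm1)$ gives
$$|\zeta_{j+1}|\ge\gamma-\xi_j\ge\xi_{j+1}-2\xi_j\ge P_{j+1}-2P_j.$$
If $P_{j+1}>4P_j$, then $|\zeta_{j+1}|\ge P_{j+1}/2$, and so $f_i(x_{j+1})\ge(\sqrt5/2-1)P_{j+1}>P_{j+1}/10$. This forces $\varphi(x_{j+1})>0=\varphi(x_0)$, a contradiction.

Hence $\xi_k\le4^k\rho_i\le1/2$, and $\theta_k\ge\varepsilon/2\ge a_k$.
\end{proof}

\begin{remark}
For certain smooth problems, open loop stepsizes are known to be faster than line minimization by a power of $k$ \cite{WKP}. In Theorem \ref{th:descent} the worst error of every descent rule decays arbitrarily slowly.
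\end{remark}

\section{Objectives with Unbounded Gradient}\label{sec:entropy}

Under \eqref{ent}, the constant $L$ can be dispensed with. In this section $C$ is a compact convex set of finite dimension $n\ge1$, and interiors are taken relative to its affine hull. The function $f$ is only assumed to be convex and continuous on $C$ and differentiable on $\operatorname{int}C$. Condition \eqref{ent} is required only for chords that meet $\operatorname{int}C$.

We start the algorithm at index $1$, from a point $x_1\in\operatorname{int}C\cap\operatorname{dom}g$. The stepsizes $2/(j+2)$, $j\ge1$, are less than one, so all iterates are interior.

\subsection{A Sharp Rate}

Let $\K$ be the cone generated by $C\times\{1\}$, and put $\kappa=\sup_{s\in C}r((s,1),(x_1,1))$. If $x_1$ is the centroid of $C$, the classical inclusion $x_1-C\subset n(C-x_1)$ gives $\kappa\le n+1$.

\begin{theorem}\label{th:entropy}
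Assume \eqref{ent}, and put $\Gamma_k=(n+1)\log(\kappa W_k)$. Then for every $g$ and every $k\ge1$,
$$\theta_k\le\frac{\theta_1}{W_k}+\frac{2M\Gamma_k}{k+1},\qquad\sum_{j=1}^k\theta_j\le2\theta_1+2M\Gamma_k.$$
\end{theorem}

\begin{proof}
Put $Z_j=W_j(x_j,1)$, $H_j=w_j(\bar x_j,1)$ and $r_j=r(H_j,Z_j)$. Since $\kappa W_kZ_1-Z_k\in\K$, Lemma \ref{le:volume} gives
\begin{equation}\label{budget2}
\sum_{j=1}^{k-1}\log(1+r_j)\le\Gamma_k.
\end{equation}
As $Z_j-H_j/r_j\in\K$, we have $x_j=(1-t)a+t\bar x_j$ with $a\in C$ and $t=w_j/(r_jW_j)\in(0,1]$. If $t=1$, then $\Delta_j=0$. Otherwise, the parameter $u$ of $x_{j+1}$ on this chord satisfies
$$u=(1-\gamma_j)(1+r_j)\,t,\qquad 1-u=(1-\gamma_j)(1-t).$$
Hence $\KL(u,t)=u\log(1+r_j)+\log(1-\gamma_j)$. We also have $W_{j+1}u=w_j(1+1/r_j)$ and $W_{j+1}\log(1-\gamma_j)\le-w_j$. By \eqref{KL},
$$\Delta_j\le Mw_j\Big[\Big(1+\frac1{r_j}\Big)\log(1+r_j)-1\Big]\le Mw_j\log(1+r_j).$$
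Now \eqref{basic} yields
$$\theta_k\le\frac1{W_k}\Big(\theta_1+M\sum_{j=1}^{k-1}w_j\log(1+r_j)\Big).$$
The first assertion follows from $w_j\le k$ and \eqref{budget2}. For the second, sum the last inequality over $k$ and use $\sum_{i>j}1/W_i=2/w_j$.
\end{proof}

The first bound has the right order in both $n$ and $k$, already for the entropy plus a linear function.

\begin{prop}\label{prop:sharp}
Let $C$ be the probability simplex in $\mathbb R^{n+1}$, let $f(x)=\sum_{i=0}^nx^{(i)}\log x^{(i)}$, and let $x_1$ be the centroid. For every $k\ge\max\{2n,32\}$ there is a linear $g$ such that $\theta_1\le\log((n+1)W_k)$ and, when the subproblems are solved at vertices,
$$\theta_k\ge\frac nk\log\frac{nk}{22}.$$
\end{prop}

\begin{proof}
Let $N=k-n$, $A=\log((n+1)(W_N-1))$ and $g(x)=A\sum_{i\ge1}x^{(i)}$. The centroid minimizes $f$, so $\theta_1\le A$.

With $z=W_jx_j$, step $j$ selects a vertex that corresponds to the least of the numbers $z^{(0)},e^Az^{(1)},\dots,e^Az^{(n)}$. As long as only $e_0$ has been selected,
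$$z^{(0)}=W_j-1+\frac1{n+1},\qquad e^Az^{(i)}=W_N-1\quad(i\ge1).$$
So the steps $j<N$ select $e_0$, and the next $n$ steps select $e_1,\dots,e_n$ in some order. Therefore
$$u:=\sum_{i\ge1}x_k^{(i)}\ge1-W_N/W_k\ge n/k.$$
The minimizer $x^*$ is proportional to $(1,e^{-A},\dots,e^{-A})$, so the corresponding sum $u^*$ for $x^*$ is at most $ne^{-A}\le8/k^2$. The error $\theta_k$ is the relative entropy of $x_k$ with respect to $x^*$. By the log-sum inequality,
$$\theta_k\ge\KL(u,u^*)\ge u\log\frac u{eu^*}\ge\frac nk\log\frac{nk}{22}.\qedhere$$
\end{proof}

\subsection{Density Matrices and Other Examples}

\begin{cor}\label{cor:matrix}
Let $C$ be the set of positive semidefinite Hermitian $d\times d$ matrices of trace one.
\begin{enumerate}
\item[(i)] Theorem \ref{th:entropy} holds with $\Gamma_k=d\log W_k-\log\det(d\,x_1)$.
\item[(ii)] Let $\mathcal G$ be a positive linear map between matrix spaces that does not increase the trace. Then $f(x)=\tr\mathcal G(x)\log\mathcal G(x)$ satisfies \eqref{ent} with $M=1$.
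\end{enumerate}
\end{cor}

\begin{proof}
(i) Identify $\K$ with the positive semidefinite cone. Then $r(H,Z)$ is the largest eigenvalue of $Z^{-1/2}HZ^{-1/2}$, so $\det(Z+H)\ge(1+r(H,Z))\det Z$. Since $\det Z_k\le(W_k/d)^d$, we obtain \eqref{budget2} with the new $\Gamma_k$.

(ii) Let $A=\mathcal G(a)$, $B=\mathcal G(b)$ and $Y=(1-t)A+tB$, where $(1-t)a+tb$ is positive definite. We restrict all matrices to the range of $\mathcal G(I)$, on which $Y$ is invertible. Then $F''(t)=Q(B-A,B-A)$, where
$$Q(U,U')=\int_0^\infty\tr\big[U(Y+sI)^{-1}U'(Y+sI)^{-1}\big]\,ds.$$
This bilinear form is symmetric, with $Q(A,B)\ge0$ and $Q(Y,U)=\tr U$. The bilinear version of \eqref{identity} gives
$$t(1-t)F''(t)+Q(A,B)=Q(Y,tA+(1-t)B)=t\tr A+(1-t)\tr B\le1.\qedhere$$
\end{proof}

Condition \eqref{ent} is preserved when a convex function is subtracted from $f$, and the constants $M$ add under sums. This gives two applications.

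\begin{eg}
Secret key rates in quantum cryptography are computed in \cite{WLC} by applying FWA to the convex function
$$f(x)=\tr\mathcal G(x)\log\mathcal G(x)-\tr\mathcal Z(\mathcal G(x))\log\mathcal Z(\mathcal G(x)),$$
where $\mathcal G$ is completely positive and does not increase the trace, and $\mathcal Z$ is a pinching. This $f$ satisfies \eqref{ent} with $M=1$. Let $g$ be the indicator function of the linear constraints. From any positive definite feasible point, the open loop rule then has error $O(d\log k/k)$, even if the minimizer is singular.
\end{eg}

\begin{eg}
The tree-reweighted objective of marginal inference is, up to a linear term, a linear combination of negative entropies of marginals. By Example \ref{eg:simplex} it satisfies \eqref{ent} on the marginal polytope, with $M$ the sum of the positive coefficients. Theorem \ref{th:entropy} gives the rate $O(Mn\log k/k)$, and the linear term enters only through $\theta_1/W_k$. In \cite{KLS} the rate $O(k^{-1/2})$ is obtained by running FWA over adaptively chosen contractions of the polytope.
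\end{eg}

\begin{remark}
The analyses of FWA under relative smoothness \cite{VS,TPT} assume that the Bregman distance of a step of size $\gamma$ scales like $\gamma^{1+\nu}$ for some $\nu>0$. For the entropy on the whole simplex there is no such $\nu$. The results of \cite{DSSS,ZF} rest on self-concordance or its generalizations, which \eqref{ent} does not require. When $f$ is the entropy itself, sums like $\sum_j\Delta_j$ are familiar from regret bounds for sequential prediction; see \cite{KKW} for the matrix case and \cite{AW} for the link between regret and FWA.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have determined how the worst error of gFWA over all $g$ depends on a prescribed smooth part $f$.
\begin{itemize}
\item In finite dimensions, starting from two, the error with stepsizes $2/(k+2)$ is $k\beta(1/k)$ up to a factor $O(\log k)$. The lower bound holds in every Banach space.
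\item On a single set $C$, a finite curvature constant of order $\sigma$ is not necessary for the rate $k^{1-\sigma}$. If the rate is required on all balls, then H\"older continuity of $f'$ on bounded sets is necessary.
\item Entropy-type growth of the curvature at the boundary leads to the sharp rate $n\log k/k$. Descent rules admit no bound of the form \eqref{main}.
\end{itemize}
Proposition \ref{prop:sharp} shows that the logarithm is needed for unbounded gradients. We do not know whether it is needed in Corollary \ref{cor:main}, where $f$ is differentiable up to the boundary.

\end{document}
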